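# Exact Minimax Learning Rates of Information Cascades Under an Adversarial Placement of Revealers

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study sequential decision making in which most players are Bayesian and a few, the *revealers*, announce their private signals. Huleihel and Shayevitz showed that randomly placed revealers break wrong cascades at a polynomial rate, even when the other players moderately misjudge their frequency. They asked for minimax rates when a constrained adversary places the revealers. We answer this question for their family of mismatched MAP rules, when the number of revealers among the first $t$ players must lie in a given corridor. If the gaps between revealers tend to infinity, we find the best worst-case rate in closed form. Without this spacing condition we find it up to a constant factor. When the count is known only within a factor $K>1$, the optimal number of errors among $N$ players grows as an explicit power of $N$, in place of $\log N$. The power equals one exactly when $K$ is at least the likelihood ratio of a signal. With logarithmically many revealers, a polynomial rate can be guaranteed if and only if the corridor has bounded width. Finally, we show that in the probabilistic model the ratio of the $\ell_1$-norms of the assumed and true revealing probabilities does not determine the rate.

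## 1 Introduction

People choosing a restaurant, a doctor or an investment often see what others chose without seeing why. Once a few earlier choices agree, they can outweigh anything a newcomer knows. The newcomer then imitates, and the public record stops improving. This is an *information cascade* [1, 2].

In the standard example, an urn holds two marbles of one color and one of the other. Players take turns to inspect a random marble privately and guess the majority color aloud. If the first two see the minority color, every later Bayesian player guesses wrongly.

Peres, Rácz, Sly and Stuhl [10] showed that little is needed to repair this. If player $t$ reveals her marble with probability $c_0/t$, for a large enough constant $c_0$, then $N$ players make only $O(\log N)$ errors in expectation. Huleihel and Shayevitz [9] let the players assume wrong revealing probabilities. They found that the error still decays polynomially while the multiplicative mismatch stays between two thresholds.

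Both results use revealers that arrive at a steady pace. It is observed in [9] that an unrestricted adversary causes linearly many errors by putting all revealers last. The third open problem there asks for minimax rates when the set of revealers has more structure. We impose the structure suggested by the probabilistic theorems of [9], which are phrased in terms of cumulative counts: the number of revealers so far is approximately known at all times, and the adversary chooses their positions.

**Main Contributions.** We determine how well any mismatched belief can perform against this adversary. Suppose the corridor containing the count has width $\Delta$. Then it takes on the order of $\Delta$ revealers to reduce the error by a constant factor, whereas a bounded number suffices when they arrive at random. For well-spaced revealers we identify both the factor and the number exactly, by constructing a belief and a matching adversary. For the three-marble urn with the count known within a factor $3/2$, the optimal exponent of the number of errors is $\log 2/\log 6\approx0.387$. The same mechanism gives a counterexample to the rate formula of [9] under the hypothesis on $\ell_1$-norms with which it is stated.

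**Related work.** The closest works are [9, 10], and we use their description of the likelihood ratio process. Two mismatch thresholds were found earlier by Bohren [3], for a constant fraction of players who ignore the history; see also [4]. In [5, 12], designated players reveal their signals and their positions are known. Other work on robustness concerns uncertain signal distributions [8], randomly arriving fake agents [11], randomly ordered networks [6] and garbled histories [13]. We know of no earlier nontrivial rate for adversarially placed revealers. The constant $1/(1+\gamma^3)$ below is the error of the best four-state test of Hellman and Cover [7], and Lemma 2 adapts their idea of balancing probability flows.

## 2 Problem Setup

The state $\theta$ is uniform on $\{1,2\}$. Given $\theta$, the signals $X_1,X_2,\ldots\in\{1,2\}$ are independent, and each equals $\theta$ with probability $a$. We write
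$$a=\frac{\gamma}{1+\gamma},\qquad b=\frac1{1+\gamma},\qquad \gamma>1 .$$
Player $t$ sees $X_t$ and the earlier guesses $Z_1^{t-1}$. A revealer guesses $Z_t=X_t$.

The other players share a *belief* $\mathcal Q=\{q_t\}$ with $q_t\in(0,1]$. They assume that each player $t$ is independently a revealer with probability $q_t$. They guess the state $\mathsf{MAP}_{\mathcal Q}(Z_1^{t-1},X_t)$ that is more likely under this assumption, and follow $X_t$ in a tie. Since $q_t>0$, the posterior is defined after every history.

In the probabilistic model, player $t$ is in fact a revealer with probability $p_t$, independently of everything else. Put $\mathcal P=\{p_t\}$, $\|\mathcal P_t\|=\sum_{s\le t}p_s$, and
$$\mathsf E(\mathcal P,\mathcal Q)=\liminf_{t\to\infty}\frac{-\log\mathbb P(Z_t\ne\theta)}{\log t},\qquad \rho_0=\frac{\log\gamma}{\gamma-1},\qquad\rho_1=\gamma\rho_0 .$$
We recall the following for comparison only.

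**Theorem 1** ([9, 10]). *Let $p_t=\min(1,c_0/t)$, and let $q_t=\rho p_t$ for large $t$. Then $\mathsf E(\mathcal P,\mathcal Q)>0$ if and only if $\rho_0<\rho<\rho_1$. If $\rho=1$ and $c_0$ is large enough, then $\mathsf E(\mathcal P,\mathcal Q)=1$.*

In the adversarial model the revealers form a set $\Pi\subset\mathbb N$. It is chosen with knowledge of $\mathcal Q$, but before $\theta$ and the signals are drawn. Let $\Pi(t)=|\Pi\cap[1,t]|$ and
$$\mathsf P_t=\mathbb P\big(\mathsf{MAP}_{\mathcal Q}(Z_1^{t-1},X_t)\ne\theta\big),\qquad \mathsf{TE}_N=\sum_{t\le N}\mathbb P(Z_t\neq\theta)=b\,\Pi(N)+\sum_{t\le N,\ t\notin\Pi}\mathsf P_t .$$

Let $V,\Delta:[0,\infty)\to[0,\infty)$ be continuous, concave and nondecreasing. Assume that $V(t)\to\infty$, that $V(t)=o(t)$, and that $\Delta(v)\ge1$ for large $v$. The *corridor* $\mathcal C$ consists of all $\Pi$ such that
$$V(t)\le\Pi(t)\le V(t)+\Delta(V(t))\quad\text{for all large }t. \tag{1}$$
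The class $\mathcal C_0\subset\mathcal C$ consists of the *well-spaced* sets, those whose consecutive gaps tend to infinity. The relevant scale turns out to be the number of corridor widths traversed. We therefore define
$$H(v)=\int_1^v\frac{du}{\Delta(u)},\qquad \mathsf R(\Pi,\mathcal Q)=\liminf_{t\to\infty}\frac{-\log \mathsf P_t}{H(V(t))},\qquad \nu=\lim_{v\to\infty}\frac{\Delta(v)}v .$$

We optimize over all beliefs $\mathcal Q$, with no regularity assumption. We do not optimize over arbitrary decision rules. Such rules could order chosen players to announce their signals, as in [12], which would make the revealers unnecessary.

## 3 Main Results

Define
$$T^\star=\begin{cases}\dfrac{\gamma+1}{\gamma-1},&\nu=0,\\[2mm] \dfrac1\nu\log\dfrac{\gamma-1+\gamma\nu}{\gamma-1-\nu},&0<\nu<\gamma-1,\\[2mm] \infty,&\nu\ge\gamma-1.\end{cases}$$

**Theorem 2** (Exact minimax rate). *If $\Delta$ is unbounded, then*
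$$\sup_{\mathcal Q}\inf_{\Pi\in\mathcal C_0}\mathsf R(\Pi,\mathcal Q)=\frac{\log(1+\gamma^3)}{T^\star}.$$

The two constants have separate origins. A long burst of revealers erases the players' confidence and leaves them in a wrong cascade with probability about $1/(1+\gamma^3)$. The number $T^\star$ is the time, on the scale $H$, after which the fewest dissents expected against a wrong cascade exceed the most expected against a correct one. The beliefs that approach the optimum are far from steady: they take $q_t=1$ on short windows and $q_t$ almost zero elsewhere.

The spacing condition affects at most the constant.

**Theorem 3** (Arbitrary spacing). *If $\nu<\gamma-1$, with $\Delta$ bounded or not, then $\sup_{\mathcal Q}\inf_{\Pi\in\mathcal C}\mathsf R(\Pi,\mathcal Q)>0$.*

Together, these theorems identify the corridors in which polynomial rates survive.

**Corollary 1** (Logarithmically many revealers). *Let $V(t)=c_0\log(1+t)$. If $\Delta$ is bounded, there are a belief and $c>0$ such that $\mathsf P_t=O(t^{-c})$ for every $\Pi\in\mathcal C$. If $\Delta$ is unbounded, then for every belief some $\Pi\in\mathcal C_0$ has $\liminf_t(-\log\mathsf P_t)/\log t=0$.*

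A wide corridor can be offset by using more revealers, but revealers make errors of their own. The next result gives the optimal balance.

**Corollary 2** (Count known within a factor). *Let $\Delta(v)=(K-1)v$ with $K>1$, so that (1) reads $V(t)\le\Pi(t)\le KV(t)$. Put*
$$\eta=\frac{\log(1+\gamma^3)}{\log\frac{\gamma K-1}{\gamma-K}}\quad\text{if }K<\gamma,\qquad\eta=0\quad\text{if }K\ge\gamma .$$
*Then*
$$\inf_{V}\ \inf_{\mathcal Q}\ \sup_{\Pi\in\mathcal C_0}\ \limsup_{N\to\infty}\frac{\log\mathsf{TE}_N}{\log N}=\frac1{1+\eta}.$$

Finally, we return to the probabilistic model. Theorems 3 and 5 of [9] assert a positive rate whenever $\|\mathcal Q_t\|/\|\mathcal P_t\|\to\rho\in(\rho_0,\rho_1)$. Their proof uses proportionality of the sums of $q_t$ and $p_t$ over a random set of times. This holds when $q_t=\rho p_t$, but the condition on norms alone is not enough.

**Theorem 4** (Oscillating mismatch). *Let $p_t=\min(1,c_0/t)$ with $c_0>0$. Let $0<\rho_-<\rho_0$, $\rho_+>\rho_1$ and $\rho\in(\rho_-,\rho_+)$. There is a belief with $q_t/p_t\in\{\rho_-,\rho_+\}$ for large $t$ and $\|\mathcal Q_t\|/\|\mathcal P_t\|\to\rho$, such that $\mathbb P(Z_t\ne\theta)\ge e^{-O(\sqrt{\log t})}$ along a subsequence. In particular $\mathsf E(\mathcal P,\mathcal Q)=0$, even for $\rho=1$.*

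## 4 Proof of Main Results

By symmetry we condition on $\theta=1$. Put $w=1/(1+\gamma^3)$. The letters $C,c$ denote positive constants that may change from line to line.

Let $J_t$ be the base-$\gamma$ logarithm of the likelihood ratio of $Z_1^t$, computed under $\mathcal Q$, with $J_0=0$. Define
$$d_t=\log_\gamma\frac{1-bq_t}{1-aq_t}.$$
The map $q_t\mapsto d_t$ is a bijection of $(0,1]$. As in [9, 10], Bayes' rule gives three cases.

- If $|J_{t-1}|\le1$, the step is *free* and $Z_t=X_t$. Then $J$ moves by $+1$ if the signal is correct and by $-1$ otherwise.
- If $J_{t-1}>1$, there is a *correct cascade*. A revealer with a wrong signal *dissents*, and $J$ moves by $-1$. Any other player *agrees*, and $J$ moves by $+d_t$.
- If $J_{t-1}<-1$, there is a *wrong cascade*. A revealer with a correct signal dissents, and $J$ moves by $+1$. Any other player agrees, and $J$ moves by $-d_t$.

Thus $\mathbb P(J_{t-1}<-1)\le\mathsf P_t\le\mathbb P(J_{t-1}\le1)$. Three equal signals in a row end a run of free steps, so the length of such a run has an exponential tail.

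We call $D(s,t]=\sum_{s<u\le t}d_u$ the *drift* of $(s,t]$. Let $A(s,t]$ and $B(s,t]$ count the revealers in $(s,t]$ with correct and wrong signals, respectively. A correct cascade starts at height at most $2$. Considering the last such start, we see that $J_{s_0}\le1$ implies
$$J_t\le2+\max_{s_0\le s\le t}\big(D(s,t]-B(s,t]\big)\qquad(t\ge s_0). \tag{2}$$

Let $v(h)=H^{-1}(h)$ and $G(x)=\int_0^xe^{\nu y}dy$. We have $v'=\Delta(v)$, and the slope of $\Delta$ tends to $\nu$. Hence, as $h\to\infty$ and uniformly for bounded $x$,
$$\frac{\Delta(v(h+x))}{\Delta(v(h))}\to e^{\nu x},\qquad\frac{v(h+x)-v(h)}{\Delta(v(h))}\to G(x). \tag{3}$$
Set
$$\psi(x)=a\big(G(x)-1\big)-b\big(G(x)+e^{\nu x}\big)=(a-b-b\nu)G(x)-1 .$$
This function is negative on $[0,T^\star)$. If $T^\star<\infty$, it is positive and unbounded on $(T^\star,\infty)$.

### 4.1 Proof of Theorems 2 and 3

"Lower bound" and "upper bound" refer to the learning rate.

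#### 4.1.1 Lower Bound

Assume $\nu<\gamma-1$. Put $\chi=0$ for Theorem 2 and $\chi=1$ for Theorem 3. If $\Delta$ is bounded, replace it by a large constant. This enlarges $\mathcal C$ and changes $H$ asymptotically by a constant factor.

Choose $T$ with $\psi(T)>2b\chi$. When $\chi=0$, any $T>T^\star$ will do. Then choose $\mu$ with
$$b\big(G(T)+e^{\nu T}\big)+2b\chi<\mu<a\big(G(T)-1\big). \tag{4}$$
Let
$$v_k=v(kT),\quad\Delta_k=\Delta(v_k),\quad t_k=\lceil V^{-1}(v_k)\rceil,\quad m_k=\lceil\mu\Delta_k\rceil,\quad e_k=t_k+m_k .$$
Call $(t_k,e_k]$ *window* $k$ and $(e_k,t_{k+1}]$ *pause* $k$. The slope of $V$ tends to zero, so $V(e_k)=v_k+o(\Delta_k)$, and $e_k<t_{k+1}$ for large $k$. Define the belief by
$$d_t=1\ \text{ in the windows},\qquad d_t=4^{-t}\ \text{ elsewhere}.$$

Let $\sigma$ be the time of the first agreement outside the windows. Since $4^{-\sigma}>\sum_{t>\sigma}4^{-t}$, from time $\sigma$ onward $J_t$ is an integer plus a nonzero term of fixed sign and modulus at most $1/3$. Hence $Y_t=\lfloor J_t\rfloor$ follows the three rules above, with drift $1$ per step in the windows and $0$ elsewhere. There is a correct cascade when $Y_t\ge1$ and a wrong cascade when $Y_t\le-2$.

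Fix $\Pi$ in the relevant class. Let $A$ and $B$ count the correct and wrong revealers in pause $k$. Let $B'$ count the wrong revealers in window $k+1$. By (1) and (3), the number of revealers in the pause lies between
$$(G(T)-1-o(1))\Delta_k\quad\text{and}\quad(G(T)+e^{\nu T}+o(1))\Delta_k .$$
The window contains at most $(\chi+o(1))\Delta_{k+1}$ revealers.

Put $y_k=(\mu-2b\chi-\delta)\Delta_k$ and $z_k=m_k+2$. Take $\delta>0$ small, and then $\lambda\in(0,\log\gamma)$ small. By (4) and the binomial moment generating function, for large $k$,
$$\mathbb Ee^{\lambda(z_k-A)},\quad\mathbb Ee^{\lambda(B-y_k)},\quad\mathbb Ee^{\lambda(2B'+y_{k+1}-m_{k+1})}\ \le\ \beta_k:=Ce^{-c\Delta_k}. \tag{5}$$
When $\Delta$ is constant, $C$ and $c$ do not depend on its value. So in every case $\beta_k$ can be made as small as we wish. Define
$$F_k(x)=\exp\big(\lambda(-x-z_k)^+-\lambda(x-y_k)^+\big).$$

**Lemma 1.** *Let $k$ be large, and condition on a history with $\sigma\le e_k$ and $Y_{e_k}=x$. Then*
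$$\mathbb EF_{k+1}(Y_{e_{k+1}})\le\omega F_k(x),\qquad\mathbb P\big(Y_t\le0\text{ for some }t\in[e_k,e_{k+1}]\big)\le F_k(x).$$
*If $\chi=0$, then $\omega$ can be any fixed number in $(w,1)$. If $\chi=1$, then $\omega<1$ depends only on $\gamma$.*

*Proof.* Write $Y'=Y_{e_{k+1}}$. During a pause, $Y$ never decreases while $Y\le-2$, and at those levels each correct revealer raises it by one. So $-Y'\le\max(2,-x-A)+m_{k+1}$, and (5) gives
$$\mathbb E\big[F_{k+1}(Y');\,Y'<-z_{k+1}\big]\le\mathbb Ee^{\lambda(-x-A)}\le\beta_kF_k(x). \tag{6}$$
Outside this event, $F_{k+1}(Y')\le1$.

Within a window, a correct cascade moves up by one whenever the signal is correct. Suppose $Y_s=y\ge1$ for some $s\in[t_{k+1},e_{k+1}]$. By gambler's ruin, the cascade breaks by time $e_{k+1}$ with probability at most $\gamma^{-y}$. If it does not break, then
$$Y'\ge y+e_{k+1}-s-2B'. \tag{7}$$

*Case $x\ge y_k$.* If $B<x$, the pause ends at height $x-B$. So the cascade breaks during $[e_k,e_{k+1}]$ with probability at most $\mathbb Ee^{\lambda(B-x)}\le\beta_kF_k(x)$. If it does not break, (7) gives
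$$F_{k+1}(Y')\le e^{\lambda(B-x)}\,e^{\lambda(2B'+y_{k+1}-m_{k+1})}.$$
The factors are independent, so their product has mean at most $\beta_k^2F_k(x)$. Together with (6), this proves both claims.

*Case $x<y_k$.* Here $F_k(x)\ge1$, so the second claim is trivial. Fix integers $\ell\ge1$ and $g\ge2$. Say that the window *succeeds* if $Y_t\ge1$ for all $t\in[t_{k+1}+g+1,e_{k+1}]$. By (5) and (7), success contributes at most $e^{\lambda g}\beta_k$ to $\mathbb EF_{k+1}(Y')$. In view of (6), it remains to bound the probability of failure.

Let $s_1<\dots<s_\ell$ be the last $\ell$ revealers up to time $t_{k+1}+1$. If $Y_{s_1-1}<-2$, then $A\le\ell-x$, which has probability at most $e^{\lambda\ell}\beta_kF_k(x)$. Suppose from now on that $Y_{s_1-1}\ge-2$.

If $\chi=1$, take $\ell=1$ and $g=2$. With probability $a^3$, players $s_1,s_1+1,s_1+2$ have correct signals. Then $Y\ge1$ at time $\max(t_{k+1},s_1+2)$. So the window succeeds with probability at least $a^3(1-1/\gamma)$, which suffices.

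If $\chi=0$, then for large $k$ the revealers are at least $2g$ apart. Except with probability $C\ell e^{-cg}$, a cascade is in force at each time $s_i+g$. Let $u_i$ be the probability that the first cascade in force at or after $s_i$ is wrong.

By gambler's ruin, a revealer and the ensuing free steps take level $1$ to level $-2$ with probability $\pi=b/(1+\gamma+\gamma^2)$. They take level $-2$ to level $1$ with probability $\gamma^3\pi$. A single revealer cannot break a cascade at a level above $1$. Therefore
$$u_{i+1}\le(1-\gamma^3\pi)u_i+\pi(1-u_i)+Ce^{-cg}.$$
Since $0<(1+\gamma^3)\pi<1$, iteration gives
$$u_\ell\le w+\big(1-(1+\gamma^3)\pi\big)^{\ell-1}+C\ell e^{-cg}.$$
A correct cascade in force at time $s_\ell+g$ survives the window, because each later revealer there is immediately preceded by an agreement of size $1$. Taking $\ell$, then $g$, then $k$ large proves the claim. ∎

It remains to control $\sigma$. The first $k+1$ windows have total length $O(v_k)=o(e_k)$, and also $k=o(e_k)$. So $[1,e_k]$ contains at least $e_k/4$ disjoint triples of consecutive players outside the windows. A triple contains an agreement if its three signals all favor the current sign of $J$, taken as positive when $J=0$. This has conditional probability at least $b^3$, so $\mathbb P(\sigma>e_k)\le e^{-ce_k}$. Moreover, $|J_{e_{k+1}}|\le2+D(0,e_{k+1}]=o(e_k)$.

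Let $\Lambda_k=\mathbb E[F_k(Y_{e_k});\sigma\le e_k]$. For large $k$, Lemma 1 now gives
$$\Lambda_{k+1}\le\omega\Lambda_k+e^{-ce_k/2},\qquad \mathsf P_t\le\Lambda_k+e^{-ce_k}\quad(e_k<t\le e_{k+1}).$$
For these $t$ we get $\mathsf P_t=O(\omega^k)$, while $H(V(t))\le(k+2)T$. Hence $\mathsf R(\Pi,\mathcal Q)\ge\log(1/\omega)/T$. With $\chi=1$ this is Theorem 3. With $\chi=0$, letting $\omega\downarrow w$ and $T\downarrow T^\star$ gives the lower bound in Theorem 2.

#### 4.1.2 Upper Bound: A Single Burst

From now on $\mathcal Q$ is arbitrary. We first show that a burst of revealers that is large compared with the drift produces a wrong cascade with probability nearly $w$.

**Lemma 2.** *Let $(t',t'']$ contain $n$ disjoint blocks of $2g$ consecutive players. Fix the revealers up to time $t'$. Let $\mathcal E$ be an event of positive probability, determined by the first $t'$ signals, on which $J_{t'}\le x$ for some $x\ge0$. One can place at most one revealer in the first half of each block, and no others in $(t',t'']$, so that*
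$$\mathbb P(J_{t''}<-1\mid\mathcal E)\ge w-C\Big(\frac{x+D(t',t'']+1}{n}+\frac1g\Big),$$
*where $C$ depends only on $\gamma$.*

*Proof.* All probabilities are conditional on $\mathcal E$. Choose $s_1<\dots<s_n$ successively, with $s_k$ in the first half of block $k$, so that
$$\mathbb P\big(|J_{s_k-1}|\le1\text{ or }|J_{s_k-1}|=2\big)\le C/g. \tag{8}$$
This is possible by averaging. Without further revealers, $J$ is free for a bounded expected time. After that $|J|$ increases strictly, so it equals $2$ at most once.

Make all the $s_k$ revealers, and consider
$$f(y)=\min(-y,2)+(\gamma-1)\mathbf 1[y<0]+(\gamma^2-1)\mathbf 1[y<-1].$$
Its increments along $J$ are as follows.

- A free step from $[0,1)$ changes $f$ by $-1$ or $\gamma$. A free step from $[-1,0)$ changes it by $-\gamma$ or $\gamma^2$. In both cases the mean is zero. A step from $J=1$ changes $f$ by at least $-1$.
- An agreement at time $t$ changes $f$ by at least $-d_t$.
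- In a correct cascade, a revealer dissents with probability $b$, and then $f$ rises by $1$.
- In a wrong cascade, a revealer dissents with probability $a=b\gamma$, and then $f$ falls by at most $\gamma^2$.

A free run can visit $J=1$ only if it is in progress at time $t'$ or starts with a dissent from $|J|=2$. By (8), the expected number of such visits is at most $C(1+n/g)$. Also $f(J_{t''})-f(J_{t'})\le C+x$. Summing the mean increments gives
$$b\sum_{k=1}^n\Big(\mathbb P(J_{s_k-1}>1)-\gamma^3\,\mathbb P(J_{s_k-1}<-1)\Big)\le x+D(t',t'']+C(1+n/g).$$
By (8), each summand is at least $1-C/g-(1+\gamma^3)\mathbb P(J_{s_k-1}<-1)$. So for some $k$, the probability $\mathbb P(J_{s_k-1}<-1)$ satisfies the stated bound. Keep only the revealers $s_1,\ldots,s_{k-1}$. A wrong cascade at time $s_k-1$ then lasts until $t''$. ∎

#### 4.1.3 Upper Bound: Scheduling the Bursts

The following statement completes the proof of Theorem 2.

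**Proposition 1.** *Let $\Delta$ be unbounded and $R>\log(1/w)/T^\star$. For every belief there are $\Pi\in\mathcal C_0$, $\varepsilon>0$ and arbitrarily large $h$ such that $\mathsf P_t\ge e^{-Rh}$ whenever $h<H(V(t))\le h+\varepsilon$.*

*Proof.* Fix $0<T<T^\star$ with $\log(1/w)/T<R$. Take $\delta>0$ small in terms of $T$. Then take an integer $m$ so large that $\varepsilon=T/m$ is small compared with $\delta$. Put $a'=a+\delta<1$. In this proof $C$ depends only on $\gamma$ and $\nu$. All indices are large, and $o(1)$ refers to their tending to infinity.

We use a new, finer grid:
$$v_j=v(j\varepsilon),\quad\Delta_j=\Delta(v_j),\quad\tau_j=\lfloor V^{-1}(v_j)\rfloor,\quad D_j=D(0,\tau_j],$$
$$L_j=v_j+\delta\Delta_j,\qquad U_j=v_j+(1-\delta)\Delta_j .$$
The sequences $v_j,L_j,U_j$ increase, and by (3) their steps are at most $C\varepsilon\Delta_j$.

Call $(\tau_{j-1},\tau_j]$ *cell* $j$. Since the slope of $V$ tends to zero, cell $j$ contains $\lceil\Delta_j\rceil$ disjoint blocks of length $2g_j$, with $g_j\to\infty$. We put revealers only in first halves of blocks, at most one per block. So $\Pi$ will be well spaced.

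Write $M_j=\Pi(\tau_j)$. Cells are of two kinds.

- In an *ordinary* cell we set $M_j=\max(M_{j-1},\lceil v_{j+1}\rceil)$. Each new revealer takes a position of least $d_t$ in its half-block. The other players therefore carry at least a fraction $1-\varepsilon$ of the cell's drift.
- In a *burst* cell we first use the earliest blocks to raise the count to $\lceil U_j+\delta\Delta_j/3\rceil$. We then apply Lemma 2 to the next $\lfloor\delta\Delta_j/3\rfloor$ blocks.

In both cases $v_{j+1}\le M_j\le v_{j-1}+\Delta_{j-1}$, which implies (1).

To start, take a large $i_0$ and place $\lceil U_{i_0}+\delta\Delta_{i_0}/3\rceil$ revealers arbitrarily in $[1,\tau_{i_0}]$. Regard $i_0$ as a burst cell. The event $J_{\tau_{i_0}}<-1$ has positive probability.

Suppose the latest burst is in cell $i$. Define its *return index*
$$r=r(i)=\min\{k>i:\ D_k-D_i<a'(v_k-U_i)\}.$$
If $r=\infty$, all later cells are ordinary. Otherwise the next burst will be in a cell $i'\in[r,r+m]$, chosen in Step 2. In that case $v_r>U_i$, so $r>i+1$ and $M_i\le L_r$. Consequently $M_{r-1}\le L_r$, and $M_j\le L_j$ for $r\le j<i'$. Minimality of $r$ also gives
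$$D_r-D_{r-1}\le v_r-v_{r-1}\le C\varepsilon\Delta_r. \tag{9}$$

*Step 1: a wrong cascade lasts until the return index.* Suppose $J_{\tau_i}<-1$. We claim that with probability $1-o(1)$ the cascade lasts through all ordinary cells $k\in(i,r]$.

Let $N_k=M_k-M_i$. Nothing can break the cascade while $N_k=0$. If $N_k>0$, then $M_k=\lceil v_{k+1}\rceil$. In that case $\Delta_k\le C(\Delta_i+N_k)$, because $\Delta$ has bounded slope at large arguments. Hence
$$v_{k-1}-U_i\ge N_k+\tfrac{\delta}{3}\Delta_i-C\varepsilon(\Delta_i+N_k).$$
Since $k-1<r$, the non-revealers in cells $i+1,\ldots,k-1$ carry drift at least
$$(1-\varepsilon)a'(v_{k-1}-U_i)\ge(a+\delta/2)N_k+\delta\Delta_i/8 .$$
The cascade can first break in cell $k$ only if $A(\tau_i,\tau_k]$ exceeds this quantity. By the strong law of large numbers, the probability that partial sums $S_n$ of independent Bernoulli$(a)$ variables ever exceed $(a+\delta/2)n+\delta\Delta_i/8$ tends to zero as $\Delta_i\to\infty$. This proves the claim.

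If $r=\infty$, then $\mathsf P_t$ is bounded away from zero and we are done. So assume that all return indices are finite.

*Step 2: choosing the next burst.* Call $k\in[r,r+m]$ *reachable* if
$$D_k-bU_k\le D_j-bL_j\qquad\text{for all }j\in[r,k]. \tag{10}$$
In words, climbing from the bottom of the corridor at $j$ to its top at $k$ yields enough expected dissents to cancel the intervening drift. The index $r$ is reachable. Let $i'$ minimize $\Phi_k=D_k-a'U_k$ over the reachable indices. We claim that
$$D_{i'}-D_{i'-1}\le C\varepsilon\Delta_{i'}\qquad\text{and}\qquad r(i')>r+m. \tag{11}$$

If $i'=r$, the first claim is (9). Otherwise there are two cases. If $i'-1$ is reachable, then $\Phi_{i'}\le\Phi_{i'-1}$. If it is not, then (10) gives $D_{i'}-bU_{i'}<D_{i'-1}-bU_{i'-1}$. Either way $D_{i'}-D_{i'-1}\le U_{i'}-U_{i'-1}$, which proves the first claim.

For the second, suppose that $k=r(i')\le r+m$. Then
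$$\Phi_k\le D_k-a'v_k<\Phi_{i'},$$
so $k$ is not reachable. Let $j$ minimize $D_j-bL_j$ over $[r,k]$. Then (10) fails for this pair $j,k$. On the other hand, $j$ is reachable because $U_j\ge L_j$. So $\Phi_j\ge\Phi_{i'}>D_k-a'v_k$. Combining the two facts,
$$b(U_k-L_j)<D_k-D_j<a'(v_k-U_j).$$
Divide by $\Delta_j$ and apply (3) with $x=(k-j)\varepsilon\in[0,T]$. We obtain $\psi(x)\ge-C_T\delta-o(1)$, where $C_T$ depends only on $\gamma,\nu,T$. For small $\delta$ this contradicts $\max_{[0,T]}\psi<0$, and (11) follows.

*Step 3: the next burst restores a wrong cascade.* Let $t'$ be the end of the first stage of burst cell $i'$. Given $J_{\tau_i}<-1$, Step 1 shows that $J_{\tau_{r-1}}<-1$ with probability $1-o(1)$. We apply (2) with $s_0=\tau_{r-1}$ and $t=t'$.

If $s\ge\tau_{i'-1}$, then $D(s,t']\le C\varepsilon\Delta_{i'}$ by (11). Otherwise $\tau_{j-1}\le s<\tau_j$ for some $r\le j<i'$, and
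$$D(s,t']\le D_{i'}-D_{j-1}\le b(U_{i'}-L_j)+C\varepsilon\Delta_{i'} .$$
Here we used (10) at $j-1$ if $j>r$, and (10) together with (9) if $j=r$.

Also $B(s,t']\ge B(\tau_j,t']$. The latter is binomial with parameter $b$, and its number of trials is between $U_{i'}-L_j$ and $C_T\Delta_{i'}$. By Chebyshev's inequality, with probability $1-o(1)$ it is at least $b(U_{i'}-L_j)-\varepsilon\Delta_{i'}$ for each of the at most $m$ values of $j$.

Thus $J_{t'}\le C\varepsilon\Delta_{i'}$ with conditional probability $1-o(1)$. Apply Lemma 2 with $t''=\tau_{i'}$ and $\mathcal E=\{J_{\tau_i}<-1,\ J_{t'}\le C\varepsilon\Delta_{i'}\}$. Using (11), and absorbing the $o(1)$ terms,
$$\mathbb P(J_{\tau_{i'}}<-1)\ge(w-C\varepsilon/\delta)\,\mathbb P(J_{\tau_i}<-1). \tag{12}$$

*Conclusion.* The choices above depend only on probabilities, never on realized signals, so $\Pi$ is a deterministic set. Let $i_0<i_1<\cdots$ be its burst cells. By (11), successive return indices differ by more than $m$. Hence $h=i_n\varepsilon\ge(n-1)T$. If $\varepsilon/\delta$ is small and $n$ is large, (12) gives $\mathbb P(J_{\tau_{i_n}}<-1)\ge e^{-Rh}$.

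Cell $i_n+1$ contains no revealers, so on this event all its players err. These players are exactly those with $h<H(V(t))\le h+\varepsilon$. ∎

### 4.2 Additional Proofs

#### 4.2.1 Proof of Corollary 1

If $\Delta$ is bounded, then $H(V(t))$ has order $\log t$, and Theorem 3 applies. If $\Delta$ is unbounded, then $H(V(t))=o(\log t)$, and Proposition 1 applies. ∎

#### 4.2.2 Proof of Corollary 2

Here $\nu=K-1$, $H(v)=(\log v)/\nu$ and $\eta=\log(1/w)/(\nu T^\star)$.

Fix any $V$, any $\mathcal Q$ and any $\eta'>\eta$. Apply Proposition 1 with $R=\nu\eta'$. For arbitrarily large $v$, we get $\mathsf P_t\ge v^{-\eta'}$ whenever $v<V(t)\le e^{\nu\varepsilon}v$. Let $N$ be the last such $t$. By concavity of $V$, there are at least $(1-e^{-\nu\varepsilon})N-1$ such players, and only $o(N)$ of them can be revealers. Therefore
$$\mathsf{TE}_N\ge\max\big(bV(N),\,cNV(N)^{-\eta'}\big)\ge cN^{1/(1+\eta')} .$$
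Letting $\eta'\downarrow\eta$ gives one inequality.

The reverse inequality is trivial when $K\ge\gamma$. When $K<\gamma$, take $V(t)=t^{1/(1+\eta)}$ and $0<\eta'<\eta$. Theorem 2 provides a belief with $\mathsf P_t=O(V(t)^{-\eta'})$ for every $\Pi\in\mathcal C_0$. Summing over $t$ gives $\mathsf{TE}_N=O(N^{1-\eta'/(1+\eta)})$. Now let $\eta'\uparrow\eta$. ∎

#### 4.2.3 Proof of Theorem 4

Write $\rho=\phi\rho_++(1-\phi)\rho_-$ with $\phi\in(0,1)$. From a large time onward, alternate *high* phases, where $q_t=\rho_+p_t$, with *low* phases, where $q_t=\rho_-p_t$. For $k\ge k_0$, with $k_0$ large, let $\sum p_t$ equal $\phi k+O(1)$ over high phase $k$ and $(1-\phi)k+O(1)$ over low phase $k$. Then $\|\mathcal Q_t\|/\|\mathcal P_t\|\to\rho$.

Since $d_t\sim bq_t/\rho_0=aq_t/\rho_1$, we have $d_t\le(b-c)p_t$ in low phases and $(a+c)p_t\le d_t\le Cp_t$ in high phases. For small $\lambda>0$ it follows that
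$$e^{\lambda d_t}(1-bp_t+bp_te^{-\lambda})\le1\ \text{ (low)},\qquad ap_te^\lambda+(1-ap_t)e^{-\lambda d_t}\le1\ \text{ (high)}. \tag{13}$$

Suppose a low phase starts with $J<-1$ and ends at time $t$. By (13), $\exp\big(\lambda(D(s,t]-B(s,t])\big)$ is a supermartingale as $s$ decreases through the phase. By (2) and the maximal inequality, $J_t\le x_0:=2+(\log2)/\lambda$ with probability at least $1/2$.

Now suppose a high phase starts with $J\le x_0$. Call an interval a *unit stretch* if $\sum p_t\in[1,2]$ over it. Each of the following events has conditional probability bounded below, given the preceding ones.

1. $J\le1$ at some time in the first unit stretch. That stretch has bounded drift, so a bounded number of wrong revealers forces this.
2. The next three signals are wrong, so that $J<-1$.
3. The next unit stretch has no revealers, so that $J<-1-a$.
4. $J$ stays below $-1$ for the rest of the phase. By (13), $e^{\lambda J}$ is a supermartingale during the wrong cascade, so this has probability at least $1-e^{-\lambda a}$.

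Hence $\mathbb P(J_t<-1)\ge c^k$ at the end $t$ of high phase $k$. At that time $\log t$ has order $k^2$. Since $\mathbb P(Z_{t+1}\ne\theta)\ge(1-p_{t+1})\mathbb P(J_t<-1)$, the theorem follows. ∎

## 5 Conclusion and Outlook

For mismatched MAP players, worst-case learning is governed by the number of corridor widths traversed, and we have found the optimal constant for well-spaced revealers. In particular, the polynomial rates obtained from logarithmically many revealers survive a steady, moderate misjudgment of their frequency, but no unbounded adversarial slack in their count. Three questions remain.

1. What is the exact constant over all of $\mathcal C$? An adversary who may use adjacent revealers can crowd them into the windows of our belief, and we determine this rate only up to a constant factor.
2. Proposition 1 covers every fixed sequence $\mathcal Q$. Can history-dependent beliefs, or players who each minimize their own worst-case error, do better?
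3. What happens when the adversary sees the guesses before placing the next revealer?
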